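# An Anchored Newton Projection Method for Smooth Pseudo-monotone Equations, with Lower Bounds Separating Them from Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to reach $\|F(x)\|\le\epsilon$ for a solvable pseudo-monotone equation, with bounds independent of the dimension and without counting arithmetic. For $F$ with a Lipschitz second derivative, we give a hyperplane projection method that uses $O(\epsilon^{-2/3}\log^2(1/\epsilon))$ values and Jacobians. If $\|F\|+\|DF\|$ is also bounded away from zero on a ball containing the iterates, the same method needs only $O(\epsilon^{-1/4}\log^2(1/\epsilon))$ evaluations. Under these assumptions, and with $D^{p-1}F$ Lipschitz, a variant of order $p\ge3$ needs $O(\epsilon^{-2/(3p-1)})$ evaluations. The last two exponents are optimal for deterministic methods, even on monotone equations. The condition on $\|F\|+\|DF\|$ cannot be dropped: without it, for every $p\ge2$, deterministic methods need $\Omega(\epsilon^{-(4p-2)/(p(4p-3))}/\log^2(1/\epsilon))$ evaluations in high dimension when $D^{p-1}F$ is Lipschitz.

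*Mathematics subject classification:* 65K10, 90C60.

*Key words:* Pseudo-monotone equations, Hyperplane projection method, Newton-type method, Evaluation complexity, Lower bounds.

## 1. Introduction

We consider the system

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, is pseudo-monotone:

$$F(y)^\top(x-y)\ge0\ \Rightarrow\ F(x)^\top(x-y)\ge0,\qquad\forall\,x,y\in\mathbb R^n.\tag{1.2}$$

Every solution $x^*$ then satisfies the *Minty condition* $F(x)^\top(x-x^*)\ge0$ for all $x$. An *$\epsilon$-solution* is a point with $\|F(x)\|\le\epsilon$. A method has *order $p$* if it evaluates $F,DF,\dots,D^{p-1}F$.

Many algorithms for (1.1) descend from the projection method of Solodov and Svaiter [13]. They find a hyperplane separating the iterate from the solutions and project onto it. Yin, Huang, Jian and Han [15] proved that an inertial-relaxed conjugate gradient method of this kind finds an $\epsilon$-solution in $O(\epsilon^{-4})$ iterations when $F$ is locally Lipschitz. Under the Minty condition, the extragradient method needs $O(\epsilon^{-2})$ steps [4], and methods of order $p$ for variational inequalities need $O(\epsilon^{-2/p})$ steps [9]. For Newton-type methods this gives $O(\epsilon^{-1})$; see also [14] for the unconstrained residual. These analyses use (1.2) only when one of the two points is a solution.

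Monotone equations can be solved much faster. When $D^{p-1}F$ is Lipschitz, the optimal exponent at order $p$ is $2/(3p-1)$ [7, 16, 17]. When $D^2F$ is Lipschitz, Jacobians alone achieve the exponent $1/4$, up to logarithms [1, 14].

This raises the question of how much of that speed survives under (1.2). We show that the answer depends on whether $F$ and $DF$ can be small at the same point. We call $F$ *non-flat* if $\|F\|+\|DF\|\ge\sigma>0$ on a ball containing the iterates (Assumption 4.1). This is far weaker than nonsingularity, since a Jacobian of rank one at each solution suffices. Our contributions are as follows.

- For every solvable pseudo-monotone equation with Lipschitz $D^2F$, we give a projection method that needs $\tilde O(\epsilon^{-2/3})$ values and Jacobians. To our knowledge, no bound below $\epsilon^{-1}$ was known for this class with this information.
- If $F$ is also non-flat, the same method needs $\tilde O(\epsilon^{-1/4})$ evaluations, without knowing $\sigma$. If moreover $D^{p-1}F$ is Lipschitz, $p\ge3$, a variant of order $p$ needs $O(\epsilon^{-2/(3p-1)})$. Both exponents are optimal for deterministic methods.
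- Without non-flatness, pseudo-monotone equations are strictly harder than monotone ones for deterministic methods of every order $p\ge2$. With a Lipschitz Jacobian, for example, the exponent is at least $3/5$, against $2/5$.
- Under the Minty condition alone, the exponent of a deterministic method is at least $2/p$ even for non-flat maps. The optimal rates therefore need more of (1.2) than the earlier analyses use.

Table 1.1 compares these results with earlier ones. All bounds count evaluations only, and a tilde hides logarithms.

**Table 1.1:** Dimension-free evaluation bounds.

| Reference | Problem | Information | Lipschitz map | Bound |
|---|---|---|---|---|
| [15] | pseudo-monotone | $F$ | $F$ (locally) | $O(\epsilon^{-4})$ |
| [4, 9] | Minty | order $p$ | $D^{p-1}F$ | $O(\epsilon^{-2/p})$ |
| [7, 16, 17] | monotone | order $p$ | $D^{p-1}F$ | $\tilde\Theta(\epsilon^{-2/(3p-1)})$ |
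| [1, 14] | monotone | $F,DF$ | $D^2F$ | $\tilde O(\epsilon^{-1/4})$ |
| Theorem 4.1 | pseudo-monotone | $F,DF$ | $D^2F$ | $\tilde O(\epsilon^{-2/3})$ |
| Theorems 4.1, 5.1 | non-flat pseudo-monotone | $F,DF$ | $D^2F$ | $\tilde\Theta(\epsilon^{-1/4})$ |
| Theorems 4.2, 5.1 | non-flat pseudo-monotone | order $p\ge3$ | $D^2F,\ D^{p-1}F$ | $\Theta(\epsilon^{-2/(3p-1)})$ |
| Theorem 5.1 | pseudo-monotone | any order | $D^{p-1}F$, $p\ge2$ | $\tilde\Omega(\epsilon^{-(4p-2)/(p(4p-3))})$ |

Section 2 presents the method. Sections 3 and 4 treat its convergence and complexity, Section 5 constructs the worst-case instances, and Section 6 concludes.

## 2. Motivation and Algorithm

Norms are Euclidean or the induced operator norms. Suppose that $D^2F$ is $L$-Lipschitz, $L>0$. At an iterate $x_k$ with $\|F(x_k)\|>\epsilon$, put

$$r_k=\max\Big\{\Big(\frac{\|F(x_k)\|}{L}\Big)^{1/3},\Big(\frac{\|DF(x_k)\|}{L}\Big)^{1/2}\Big\},\quad f_k(y)=\frac{F(x_k+r_ky)}{Lr_k^3},\quad \eta_k=\frac{\epsilon}{Lr_k^3}<1.\tag{2.1}$$

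We call a map $f$ *normalized* if it is pseudo-monotone, $D^2f$ is $1$-Lipschitz, and $\max\{\|f(0)\|,\|Df(0)\|\}=1$. Each $f_k$ is normalized. A normalized map is *tame* if $\|D^2f(0)\|\le T_0$. Given $\eta$, a point $z$ is *acceptable* if

$$\|f(z)\|\le\eta\qquad\text{or}\qquad -f(z)^\top z\ge c_0\|f(z)\|.\tag{2.2}$$

An acceptable point for $f_k$ and $\eta_k$ gives either an $\epsilon$-solution or a separating hyperplane at distance at least $c_0r_k$ from $x_k$.

The method uses absolute constants $c_1,\Theta$ from Lemma 3.1, $K$ from Lemma 3.2, and $c_2,C_*$ from Lemma 3.5. We set

$$T_0=2\Theta+7,\qquad \omega=\frac1{100K},\qquad c_0=\tfrac12\min\{c_1,\omega\}.$$

The idea is a dichotomy. If $f$ is tame, it is monotone near $0$ up to an error proportional to $\|f\|$, and this is enough for acceleration. If $f$ is not tame, its large quadratic part produces a distant separating hyperplane.

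In the tame case, we follow the zeros of $G_A(z)=z+Af(z)$ as $A$ doubles. The use of predicted proximal steps with an amortized inner cost follows [7, 8, 17], and the stopping test is a large-step condition in the spirit of [10].

**Procedure 2.1 (anchored search).** A rule $\beta=\beta(A)\in(0,1]$ is given. Write $\Delta=\omega\sqrt\beta$, and start from $z=0$, $A=\omega$.

(a) While $\|G_A(z)\|>\omega/2$, put $s=G_A(z)$, find $d$ with

$$\|\Phi(d)\|\le\Delta/8,\qquad\text{where }\Phi(d):=d-G_A(z-\beta d),\tag{2.3}$$

and set $z:=z-\beta d$.

(b) If $A\|f(z)\|\ge\omega$ or $\|f(z)\|\le\eta$, return $z$. Otherwise double $A$ and go to (a).

**Procedure 2.2 (Newton continuation for (2.3)).** Let $\Phi_t(d)=t\Phi(d)+(1-t)(d-s)$. Start from $d=s$ and $t=\min\{1,\Delta/(8\|\Phi(s)\|)\}$. Repeat the following while $t<1$, and then return $d$.

(a) Set $t:=\min\{1,\ t(1+\Delta/(\Delta+\|d-s\|))\}$ and $B:=D\Phi_t(d)$.

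(b) While $\|\Phi_t(d)\|>\Delta/8$, set $d:=d-B^{-1}\Phi_t(d)$.

The remaining procedure handles a large quadratic part.

**Procedure 2.3 (planar search).** Start from a unit vector $h$ with $\|f(h)\|\ge\Theta$. Take a two-dimensional subspace containing $h$ and $f(h)$, and inscribe a regular octagon in its unit circle. Let $h'$ be a vertex minimizing $f(h')^\top h'$. If $\|f(h')\|\le2\|f(h)\|$, return $h'$. Otherwise repeat with $h:=h'$.

**Algorithm 2.1: Anchored Newton projection method.**

**Step 0.** Input $x_0$, $L$, $\epsilon$ and $\rho\in(0,2)$. Set $k:=0$.

**Step 1.** If $\|F(x_k)\|\le\epsilon$, stop. Otherwise form $f=f_k$ and $\eta=\eta_k$ by (2.1).

**Step 2.** Run Procedure 2.1 with $\beta=c_2(\omega/A)^{1/4}$, solving (2.3) by Procedure 2.2. Abort as soon as a matrix $B$ is singular or the number of evaluations exceeds

$$N(\eta)=C_*\eta^{-1/4}\log^2(2/\eta).$$

If a point $z$ is returned, go to Step 4.

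**Step 3.** Let $V$ be the span of the following vectors: the points evaluated in Step 2, the values of $f$ there, a pair of leading singular vectors of $Df(0)$, and a nonzero kernel vector of $B$ if $B$ was singular. With an orthonormal basis $e_1,\dots,e_m$ of $V$, choose a unit $h\in V$ maximizing the norm of

$$\sum_{i=1}^m m\,(e_i^\top h)\,\big(Df(e_i/m)-Df(0)\big)h.\tag{2.4}$$

Run Procedure 2.3 from $h$ to obtain $z$.

**Step 4.** Put $z_k=x_k+r_kz$. If $\|F(z_k)\|\le\epsilon$, stop. Otherwise set

$$x_{k+1}=x_k-\rho\,\xi_kF(z_k),\qquad \xi_k=\frac{F(z_k)^\top(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 5.** Set $k:=k+1$ and go to Step 1.

**Remark 2.1.** (i) Step 4 is the relaxed projection used in [15]. Steps 2 and 3 replace the conjugate gradient direction and the Armijo search, and no inertial step is needed.

(ii) Maximizing (2.4) requires no further evaluations, but we do not claim that it can be done in polynomial time. Remark 4.1 gives a condition under which Step 3 never occurs.

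## 3. Convergence

We make the following assumptions.

**Assumption 3.1.** $F$ is pseudo-monotone and has a zero $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 3.2.** $D^2F$ is $L$-Lipschitz on $\mathbb R^n$, and $\|DF(x_0)\|,\|D^2F(x_0)\|\le M$.

In this section, $c$ and $C$ denote positive absolute constants that may change from line to line. We use three elementary facts about a normalized $f$.

(i) For a subspace $V$ with orthogonal projector $P$, the *compression* $Pf|_V$ is pseudo-monotone.

(ii) Applying (1.2) to $y$ and $y+tv$, and letting $t\downarrow0$, gives

$$f(y)^\top v=0\ \Rightarrow\ v^\top Df(y)v\ge0.\tag{3.1}$$

(iii) Taylor's formula gives

$$\|f(h)-\tfrac12D^2f(0)[h,h]\|\le3\qquad(\|h\|\le1).\tag{3.2}$$

The first lemma justifies the planar search.

**Lemma 3.1.** *There are absolute constants $c_1>0$ and $\Theta\ge1$ with the following property. If $f$ is normalized, $\|h\|=1$ and $\|f(h)\|\ge\Theta$, then the vertex $h'$ chosen in Procedure 2.3 satisfies $f(h')^\top h'\le-c_1\|f(h)\|$.*

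*Proof.* Otherwise there are $f_i,h_i$ with $\Theta_i=\|f_i(h_i)\|\to\infty$ and $f_i(y)^\top y>-\Theta_i/i$ at all eight vertices. Compress $f_i$ to its plane, and identify the planes so that the octagons coincide. This gives pseudo-monotone maps $g_i$ on $\mathbb R^2$.

By (3.2), on the unit disc $g_i$ is within $3$ of a homogeneous quadratic map. The maximal norm $m_i$ of that map on the disc is at least $\Theta_i-3$. Along a subsequence, $g_i/m_i$ therefore converges uniformly on the disc to a homogeneous quadratic map $Q\ne0$.

The cubic form $Q(y)^\top y$ is odd and is nonnegative at the vertices. It vanishes on four distinct lines, and hence identically. Thus $Q(y)=(b^\top y)y^\perp$ for some $b\ne0$, where $\perp$ is a quarter turn.

Choose $x,y$ in the disc with $b^\top x>0>b^\top y$ and $y^\top x^\perp>0$. Then $Q(x)^\top(y-x)>0>Q(y)^\top(y-x)$. The same strict inequalities hold for $g_i$ when $i$ is large, contradicting (1.2). □

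The next lemma is a quantitative form of the classical condition (3.1); see [3] for the qualitative theory. Its constant stays bounded as $f(y)\to0$.

**Lemma 3.2.** *There is an absolute constant $K\ge1$ such that every tame $f$ satisfies*

$$v^\top Df(y)v\ge-K\|v\|\,|f(y)^\top v|\qquad(\|y\|\le1/K,\ v\text{ arbitrary}),\tag{3.3}$$

$$(f(z)-f(y))^\top(z-y)\ge-2K\|f(y)\|\,\|z-y\|^2\qquad(\|y\|,\|z\|\le1/(2K)).\tag{3.4}$$

*Proof.* On the unit ball, $\|Df\|$ and $\|D^2f\|$ are at most $M_0=T_0+2$. Put $t_0=1/(4M_0)$ and let $\|y\|\le t_0$. Then $\|f(y)\|\ge3/4$ or $\|Df(y)\|\ge3/4$.

Let $\|v\|=1$ and $\varphi=f(y)^\top v$. By (3.1) and a change of sign, we may assume $\varphi>0$. Since $v^\top Df(y)v\ge-M_0$, we may also assume $\varphi<t_0^2$.

If $\|f(y)\|\ge3/4$, apply (3.1) to $v-\varphi f(y)/\|f(y)\|^2$. This gives $v^\top Df(y)v\ge-3M_0\varphi$.

Otherwise choose unit vectors $a,b$ with $b^\top Df(y)a\ge3/4$. We move the point and the direction together. For $|t|\le t_0$, put

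$$y_t=y+ta,\quad v_t=v-4M_0tb,\quad \psi(t)=f(y_t)^\top v_t,\quad q(t)=v_t^\top Df(y_t)v_t.$$

Then $q'$ is bounded and Lipschitz with absolute constants, and $q\ge0$ at the zeros of $\psi$. Moreover,

$$\psi''(t)=v_t^\top D^2f(y_t)[a,a]-8M_0\,b^\top Df(y_t)a\le2M_0-4M_0\le-2.$$

Hence $\psi(t_0)+\psi(-t_0)\le2\varphi-2t_0^2<0$. After reversing $t$ if necessary, $\psi$ has a zero $t_+\in(0,t_0)$. There are two cases.

- If $\psi$ also has a zero $t_-\in[-t_0,0)$, strong concavity gives $\varphi\ge t_+|t_-|$. Linear interpolation of $q$ between the zeros gives $q(0)\ge-Ct_+|t_-|\ge-C\varphi$.
- Otherwise $\psi(-t_0)>0$, so $\varphi\ge t_+t_0$. Then $q(0)\ge-Ct_+\ge-C\varphi/t_0$.

This proves (3.3).

For (3.4), write $z=y+\ell v$ with $\|v\|=1$ and $\ell\ge0$, and let $\phi(t)=f(y+tv)^\top v$. By (3.3), $u(t)=\max\{0,\phi(0)-\phi(t)\}$ satisfies $u'\le K(|\phi(0)|+u)$ almost everywhere. Since $K\ell\le1$, we obtain $u(\ell)\le(e^{K\ell}-1)|\phi(0)|\le2K\ell\|f(y)\|$. □

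We now analyze the anchored search. A *phase* consists of the steps taken with one value of $A$.

**Lemma 3.3.** *Let $f$ be tame.*

*(i) Consider a step of Procedure 2.1 such that all earlier steps used $\|d\|\le4\omega$. Then $\|z\|\le8\omega$, $\|s\|\le3\omega/2$, and $\Phi$ has a zero $d^*$ with $\|d^*\|\le3\omega/2$, $\|s-d^*\|\le3\omega/2$ and*

$$\Phi(d)^\top(d-d^*)\ge\|d-d^*\|^2\qquad(\|d\|\le4\omega).\tag{3.5}$$

*(ii) Put $\delta=\|s-d^*\|/\Delta$. If all steps use $\|d\|\le4\omega$, then the sum of $1+\delta^2$ over a phase is at most $C/\beta$. Moreover, $A\le2\omega/\eta$ in every phase.*

*Proof.* Write $G=G_A$. If $\|y\|,\|y'\|\le12\omega$ and $\|G(y)\|\le2\omega$, then $A\|f(y)\|\le14\omega$, and (3.4) gives

$$(G(y')-G(y))^\top(y'-y)\ge\tfrac12\|y'-y\|^2.\tag{3.6}$$

The parameter $A$ is doubled only when $\|G_A(z)\|\le\omega/2$ and $A\eta<A\|f(z)\|<\omega$. This proves the bound on $A$. It also shows that each phase starts at a point $\bar z$ with $\|\bar z\|\le3\omega/2$ and $\|G(\bar z)\|\le3\omega/2$.

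Suppose inductively that $\|z\|\le12\omega$ and $\|s\|\le3\omega/2$. By (3.6), $\|z-\bar z\|\le6\omega$, so $\|z\|\le8\omega$. The next point $z^+=z-\beta d$ then satisfies $\|z^+\|\le12\omega$. With $s^+=G(z^+)$, (3.6) gives $2(s^+-s)^\top d\le-\beta\|d\|^2$. Equivalently,

$$\|s^+\|^2+\|d-s\|^2+\beta\|d\|^2\le\|s\|^2+\|d-s^+\|^2\le\|s\|^2+\Delta^2/64.$$

Unless the phase ends, $\|s^+\|>\omega/2$. In that case $\|d\|\ge3\omega/8$, and

$$\|s^+\|^2+\|d-s\|^2\le\|s\|^2-\Delta^2/8.$$

This closes the induction. It also shows that a phase has at most $1+18/\beta$ steps, and that $\sum\|d-s\|^2\le3\omega^2$ over the phase.

By (3.6), $\Phi(d)^\top d\ge\|d\|^2-s^\top d$, which is nonnegative when $\|d\|=\|s\|$. Brouwer's theorem gives a zero $d^*$ with $\|d^*\|\le\|s\|$. It satisfies $\|d^*\|^2\le s^\top d^*$, so $\|s-d^*\|\le\|s\|$. Since $G(z-\beta d^*)=d^*$, applying (3.6) at $y=z-\beta d^*$ gives (3.5).

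Finally, (2.3) and (3.5) imply $\delta\le\|d-s\|/\Delta+1/8$. Summing proves (ii). □

The next lemma gives Newton's method a large region of convergence. Curvature estimates of this kind are due to Nesterov [12] for convex functions and appear in [1] for monotone maps; see also [14]. Here the second term in the norm $|\cdot|_*$ absorbs the error in (3.3).

**Lemma 3.4.** *Let $f$ be tame, $\|y\|\le12\omega$, $0<\lambda\le\omega$ and $\gamma\in[1,2]$. Let $a>0$ satisfy $a\lambda^2\le1$ and $a\|f(y)\|\le1/(2K)$. Put*

$$\Psi(h)=g+\gamma h+a\big(f(y+h)-f(y)\big),\qquad B=D\Psi(0).$$

*Then $B$ is invertible. If $\|g\|\le c\lambda$, the iterates $h_0=0$, $h_{j+1}=h_j-B^{-1}\Psi(h_j)$ satisfy $\|h_j\|\le C\|g\|$ and $\|\Psi(h_j)\|\le C2^{-j}\|g\|/\lambda$.*

*Proof.* Let $S=(B+B^\top)/2$. By (3.3), $S\succeq I/2$, and clearly $\|S\|\le C/\lambda^2$. Define

$$|v|_*^2=v^\top Sv+\lambda^2\|Bv\|^2.$$

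Then $\|v\|\le C|v|_*$ and $|B^{-1}v|_*\le C\|v\|$. Since $B^\top=2S-B$ and $\|Sv\|^2\le\|S\|\,v^\top Sv$, we also have $\lambda\|B^\top v\|\le C|v|_*$.

Let $T=aD^2f(y)$ and $\|h\|=\lambda$. Taylor's formula gives

$$a\,v^\top Df(y+h)v\le v^\top Sv+v^\top T[h,v]+C\|v\|^2,$$

$$a\,|f(y+h)^\top v|\le C\|v\|+\lambda\|B^\top v\|.$$

Apply (3.3) at $y\pm h$ and rescale $h$. This yields $|v^\top T[h,v]|\le C\lambda^{-1}\|h\|\,|v|_*^2$ for all $h$ and $v$.

By polarization, $Z(h;u,v)=\frac12(u^\top T[h,v]+v^\top T[h,u])$ is bounded in absolute value by $C\lambda^{-1}|h|_*|u|_*|v|_*$. The symmetry of $T$ gives

$$w^\top T[u,v]=Z(u;v,w)+Z(v;u,w)-Z(w;u,v).$$

Take $w=B^{-1}T[u,v]$. Then $w^\top Sw\le C\lambda^{-1}|u|_*|v|_*|w|_*$. Also, $\lambda\|Bw\|\le C\lambda a\|u\|\|v\|\le C\lambda^{-1}|u|_*|v|_*$. Together these give

$$|B^{-1}T[u,v]|_*\le C\lambda^{-1}|u|_*|v|_*.$$

Let $\mathcal N(h)=h-B^{-1}\Psi(h)$. We have $D\mathcal N(h)v=-B^{-1}(T[h,v]+e)$ with $\|e\|\le a\|h\|^2\|v\|$. Thus $\mathcal N$ is a $\frac12$-contraction in $|\cdot|_*$ on a ball $|h|_*\le c\lambda$. The claims follow from $|\mathcal N(0)|_*\le C\|g\|$ and $\|\Psi(h)\|\le\lambda^{-1}|h-\mathcal N(h)|_*$. □

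**Lemma 3.5.** *There are absolute constants $c_2\in(0,1]$ and $C_*$ such that Step 2 is not aborted when $f$ is tame.*

*Proof.* Consider a call of Procedure 2.2 at a step covered by Lemma 3.3(i). Suppose that $\|d\|\le4\omega$ and $\|\Phi_t(d)\|\le\Delta/8$, as is true initially. By (3.5),

$$\Phi_t(d)^\top(d-d^*)\ge\|d-d^*\|^2-(1-t)(s-d^*)^\top(d-d^*).$$

Hence $\|d-d^*\|\le(\delta+1/8)\Delta$, and so

$$\|d\|\le\tfrac{25}{8}\omega,\qquad\|d-s\|\le(2\delta+1)\Delta.\tag{3.7}$$

For the updated parameter $t'$,

$$\Phi_{t'}(d)=(t'/t)\Phi_t(d)-(t'/t-1)(d-s),$$

so $\|\Phi_{t'}(d)\|\le2\Delta$. With $y=z-\beta d$, the identity $t'Af(y)=d-(1-t')s-t'y-\Phi_{t'}(d)$ gives $t'A\|f(y)\|\le20\omega$.

The map $\Psi(h)=-\beta\Phi_{t'}(d-h/\beta)$ therefore has the form in Lemma 3.4, with

$$a=t'\beta A,\quad\gamma=1+t'\beta,\quad\lambda=\omega(\omega/A)^{3/8},\quad\|g\|\le2\beta\Delta=2c_2^{3/2}\lambda.$$

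Here $a\lambda^2\le c_2\omega^3\le1$, and the iteration in that lemma is exactly loop (b).

Put $J=\log(2A/\omega)$. For small $c_2$, the loop ends after at most $CJ$ steps and moves $d$ by at most $C\Delta\le\omega/2$. Thus $\|d\|\le4\omega$ is preserved, and Lemma 3.3 applies to all steps by induction.

Initially $\|\Phi(s)\|=\|G_A(z)-G_A(z-\beta s)\|\le C(A/\omega)\Delta$, so $t\ge c\,\omega/A$. By (3.7), each update except the last multiplies $t$ by at least $1+1/(2\delta+2)$. One call therefore costs at most $C(1+\delta)J^2$ evaluations.

By Lemma 3.3(ii), a phase costs at most $C(A/\omega)^{1/4}J^2$. Summing over $A/\omega=1,2,4,\dots\le2/\eta$ gives at most $N(\eta)$ evaluations for a suitable $C_*$. □

Jacobians do not reveal whether $f$ is tame. The next lemma shows that an aborted run exposes a direction of large curvature.

**Lemma 3.6.** *For every normalized $f$, Steps 2 and 3 produce an acceptable point. They use at most $CN(\eta)+C\log(2+\max_{\|h\|=1}\|f(h)\|)$ evaluations.*

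*Proof.* Suppose that Step 2 returns $z$ with $\|f(z)\|>\eta$. Then $u=Af(z)$ satisfies $\|u\|\ge\omega$, and

$$-u^\top z=\|u\|^2-u^\top G_A(z)\ge\omega\|u\|/2.$$

So $z$ is acceptable.

Suppose instead that Step 2 is aborted. The compression $\tilde f=Pf|_V$ is normalized, because $V$ contains $f(0)$ and the leading singular vectors of $Df(0)$. We claim that $\tilde f$ is not tame.

If it were, Lemma 3.5 would apply to $\tilde f$. Compare the runs on $f$ and on $\tilde f$. The two maps agree at every evaluated point. Each correction $B^{-1}\Phi_t(d)$ in the run on $f$ is a multiple of a difference of evaluated points, so it lies in $V$. It therefore also solves the compressed linear system, whose matrix is invertible. By induction, the two runs coincide until the abort. The run on $\tilde f$ then also exceeds the budget or meets a singular matrix, a contradiction.

By polarization, some unit $h\in V$ thus has $\|D^2f(0)[h,h]\|>T_0$. For every unit $h\in V$, the vector (2.4) differs from $D^2f(0)[h,h]$ by at most $\sum_i|e_i^\top h|/(2m)\le1/2$. By (3.2), the maximizer satisfies

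$$\|f(h)\|\ge(T_0-1)/2-3=\Theta.$$

Forming (2.4) takes $m\le CN(\eta)$ Jacobians. Each round of Procedure 2.3 takes eight evaluations, and each unsuccessful round at least doubles $\|f(h)\|$. The returned point is acceptable by Lemma 3.1. □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, Algorithm 2.1 is well-defined, keeps $\|x_k-x^*\|\le R$, and stops at an $\epsilon$-solution. The iterations that perform a projection satisfy*

$$\sum_kr_k^2\le\frac{R^2}{\rho(2-\rho)c_0^2}.\tag{3.8}$$

*Proof.* If iteration $k$ does not stop, Lemma 3.6 and (2.2) give $\xi_k\|F(z_k)\|\ge c_0r_k$. The Minty condition gives $F(z_k)^\top(x_k-x^*)\ge\xi_k\|F(z_k)\|^2$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\rho(2-\rho)c_0^2r_k^2.$$

Summing gives (3.8). Since $r_k\ge(\epsilon/L)^{1/3}$, the algorithm stops. □

## 4. Complexity Analysis

The faster rates use the following non-flatness condition.

**Assumption 4.1.** There is $\sigma>0$ such that $\|F(x)\|+\|DF(x)\|\ge\sigma$ whenever $\|x-x^*\|\le R$.

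By compactness, such a $\sigma$ exists exactly when $DF$ is not the zero matrix at any solution in this ball. Solutions may be singular and need not be isolated.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\epsilon\le1/2$.*

*(i) Algorithm 2.1 finds an $\epsilon$-solution with at most $C\epsilon^{-2/3}\log^2(1/\epsilon)$ evaluations of $F$ and $DF$, where $C$ depends only on $L,M,R,\rho$.*

*(ii) If Assumption 4.1 also holds, it performs at most $C$ projections and $C\epsilon^{-1/4}\log^2(1/\epsilon)$ evaluations, where $C$ depends only on $L,M,R,\rho,\sigma$.*

*Proof.* On the ball $\|x-x^*\|\le R$, the norms of $F$, $DF$ and $D^2F$ are bounded in terms of $L,M,R$. Hence $r_k\le C$. By (3.2),

$$\max_{\|h\|=1}\|f_k(h)\|\le3+\frac{\|D^2F(x_k)\|}{Lr_k}\le C\epsilon^{-1/3}.$$

By Lemma 3.6, iteration $k$ costs at most $Cr_k^{3/4}\epsilon^{-1/4}\log^2(1/\epsilon)$ evaluations.

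If $r_k\ge\underline r$ for all $k$, then (3.8) bounds the total cost, including the final iteration, by

$$C\big(1+\underline r^{-5/4}\big)\,\epsilon^{-1/4}\log^2(1/\epsilon).$$

Taking $\underline r=(\epsilon/L)^{1/3}$ proves (i). Under Assumption 4.1 we may take $\underline r=\min\{(\sigma/2L)^{1/3},(\sigma/2L)^{1/2}\}$. Together with (3.8), this proves (ii). □

**Remark 4.1.** The input $L$ may be any upper bound on the Lipschitz constant. Under Assumption 4.1, $L\underline r\to\infty$ as $L\to\infty$, so every $f_k$ is tame once $L$ is large enough. Step 3 then never occurs, and the only subproblems are linear systems and one matrix norm per iteration.

Higher derivatives give better exponents.

**Theorem 4.2.** *Let $p\ge3$ and $0<\epsilon\le1/2$. Suppose that Assumptions 3.1, 3.2 and 4.1 hold and that $D^{p-1}F$ is $L_p$-Lipschitz. Then a deterministic method of order $p$ finds an $\epsilon$-solution with at most $C\epsilon^{-2/(3p-1)}$ evaluations, where $C$ depends only on $p,L,L_p,M,R,\sigma$.*

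*Proof.* Take $\rho=1$ and change Steps 2 and 3 as follows. The tensor $D^2f(0)$ is now available. If $f$ is not tame, choose a unit $h$ with $\|D^2f(0)[h,h]\|>T_0$ and run Procedure 2.3. This costs $O(\log(1/\epsilon))$ evaluations.

If $f$ is tame, run Procedure 2.1 with

$$\beta=\min\{1,(8A\ell_p)^{-2/(3p-1)}\},$$

where $\ell_p=L_pr_k^{p-3}/L$ is a Lipschitz constant of $D^{p-1}f$.

To solve (2.3), start from the center $\bar d=s$. Let $\hat\Phi$ be the Taylor polynomial of $\Phi$ of degree $p-1$ at $\bar d$. On the ball $\|d-\bar d\|\le\Delta$,

$$\|\Phi(d)-\hat\Phi(d)\|\le A\ell_p(\beta\Delta)^p\le\Delta/8.$$

The variational inequality for $\hat\Phi$ on this ball has a solution $d$, and finding it requires no evaluations. It satisfies $\hat\Phi(d)=-\nu(d-\bar d)$ with $\nu\ge0$, where $\nu=0$ unless $\|d-\bar d\|=\Delta$. If $\nu=0$, return $d$. Otherwise repeat with $\bar d:=d$.

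Each repetition lowers $\|\bar d-d^*\|^2$ by at least $3\Delta^2/4$:

- If $\|d-d^*\|>\Delta/8$, then (3.5) gives $\hat\Phi(d)^\top(d-d^*)>0$. Hence $(d-\bar d)^\top(d-d^*)<0$, and the decrease is at least $\Delta^2$.
- If $\|d-d^*\|\le\Delta/8$, then $\|\bar d-d^*\|\ge7\Delta/8$, and the decrease is at least $3\Delta^2/4$.

By induction, $\|\bar d\|\le3\omega$ and $\|d\|\le4\omega$, as Lemma 3.3 requires. Solving (2.3) thus costs $O(1+\delta^2)$ evaluations.

By Lemma 3.3(ii), the whole search costs

$$O\big(\log(2/\eta)+(\ell_p/\eta)^{2/(3p-1)}\big),\qquad\text{where }\ell_p/\eta=L_pr_k^p/\epsilon.$$

The returned points are acceptable, so (3.8) still holds. As in Theorem 4.1, both $r_k$ and the number of iterations are bounded independently of $\epsilon$. □

## 5. Worst-case Instances

Fix $p\ge2$ and $x_0=0$. In this section, constants depend only on $p$. Let $\mathcal C_p$ be the class of $C^\infty$ maps, in any dimension, that have a zero in the unit ball and satisfy $\|D^jF\|\le1$ everywhere for $1\le j\le p$.

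A *local method* is a deterministic method that learns only the germ of $F$ at each query point. In particular, it may use derivatives of all orders.

**Theorem 5.1.** *For all sufficiently small $\epsilon$, a local method needs at least the following number of queries to find an $\epsilon$-solution, in the worst case over all dimensions:*

*(i) $c\,\epsilon^{-(4p-2)/(p(4p-3))}/\log^2(1/\epsilon)$ for pseudo-monotone maps in $\mathcal C_p$;*

*(ii) $c\,\epsilon^{-2/(3p-1)}$ for monotone maps in $\mathcal C_p$ with $\|DF\|=1$ everywhere;*

*(iii) $c\,\epsilon^{-2/p}$ for maps in $\mathcal C_p$ with $\|DF\|=1$ everywhere that satisfy the Minty condition at a zero in the unit ball.*

Part (i) is the main statement. Its exponent exceeds $1/p$, and therefore exceeds the monotone exponent $2/(3p-1)$. For $p=3$ it is $10/27>1/4$. Hence Assumption 4.1 cannot be removed from Theorem 4.1(ii) or Theorem 4.2.

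Part (ii) is a small adaptation of [6, 7], and shows that the exponents in those two results are optimal. Part (iii) uses a chain in the style of [2].

### 5.1. Chains

Let $\Pi_i$ be the projector onto the first $i$ coordinates. A smooth map $H:\mathbb R^N\to\mathbb R^N$ is a *chain* if $H=\Pi_i\circ H\circ\Pi_i$ near every point with $y_i=\dots=y_N=0$. The next lemma is the standard resisting-oracle argument [2, 11].

**Lemma 5.1.** *Let $H$ be a chain with $\|D^jH\|\le C$ for $1\le j\le p$, and let $\iota\in\{0,1\}$. Suppose that $\iota y+H(y)$ has a zero of norm at most $\varrho$, where $\varrho\ge1$, and has norm at least $\lambda$ whenever $y_N=0$. Then for every local method making fewer than $N$ queries, there is $U\in\mathbb R^{2N\times N}$ with orthonormal columns such that*

$$F(x)=(C+1)^{-1}\varrho^{-p}\big(\iota\varrho x+UH(\varrho U^\top x)\big)$$

*belongs to $\mathcal C_p$ and has norm at least $(C+1)^{-1}\lambda\varrho^{-p}$ at the output.*

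*Proof.* Membership in $\mathcal C_p$ follows by scaling. Add dummy queries if necessary, and treat the output as the $N$th query. After the $i$th query, choose the column $u_i$ orthogonal to the earlier columns and to all queries so far. Later columns will also be orthogonal to these queries. By the chain property, the germ at the $i$th query depends only on $u_1,\dots,u_i$, so the answers are consistent. The output is orthogonal to $u_N$. □

Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$.

*Proof of Theorem 5.1(ii) and (iii).* For (ii), let $\phi(t)=\int_0^t\chi(2u-1)\,du$, $\iota=1$, and

$$H(y)=-(2N,\phi(y_1),\dots,\phi(y_{N-1})).$$

This chain is nonexpansive, so $F$ is monotone. The zero of $y+H(y)$ has coordinates in $[0,2N]$, so we may take $\varrho=2N^{3/2}$. Since $\phi(t)\ge t-1$, the coordinates of $y+H(y)$ sum to at most $-N$ when $y_N=0$. Thus we may take $\lambda=\sqrt N$, and the residual is at least $cN^{-(3p-1)/2}$.

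For (iii), let $\iota=0$ and

$$H_j(y)=-\chi(2y_{j-1}-1)\,\chi(2-y_j),\qquad y_0:=1.$$

This chain satisfies the Minty condition at its zero $(2,\dots,2)$, so we may take $\varrho=2\sqrt N$. If $y_N=0$, the first $j$ with $y_j<1$ has $|H_j(y)|=1$. The residual is therefore at least $cN^{-p/2}$.

In both cases each component depends on at most two adjacent coordinates, so the derivative bounds are independent of $N$. Finally, replace $F$ by $(t,x)\mapsto(t,F(x))$. This preserves monotonicity and the Minty condition, and makes $\|DF\|=1$. □

### 5.2. A smooth pseudo-monotone chain

We build $H$ from the unit normals of a nested family of convex sets. The coordinates are split into blocks. Each block carries a smoothed maximum with offsets, as in lower bounds for convex minimization [5, 11].

The new ingredient is the way the blocks are joined. Their constraints enter quickly, one after another, while the earlier constraints keep tightening slowly. This slow motion keeps the level sets apart and so controls the derivatives of the normal field.

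For an integer $\kappa\ge11$, put

$$E(t)=\int_{-\infty}^t(t-u)\,e^u\chi(u+\kappa)\,du.$$

This function is smooth, convex and nondecreasing, and it vanishes for $t\le-\kappa$. Since $\chi$ is nondecreasing, $E'\le E''$, and hence $E\le E'\le e^t$. Integrating over $[t-1,t]$ gives $E(t)\ge e^t/4$ for $t\ge2-\kappa$. Consequently,

$$E(t)\le1\ \Rightarrow\ t\le2,\qquad |E^{(j)}|\le C(E+e^{-\kappa})\quad(0\le j\le p+1).\tag{5.1}$$

**Lemma 5.2.** *Let $I$ be a finite set and $\Lambda\ge1$, with $|I|\Lambda e^{-\kappa}\le1$. For $i\in I$, let $b_i$ and $y_i$ be smooth functions of one variable such that, for $1\le j\le p$,*

$$1\le b_i'\le\Lambda,\qquad|b_i^{(j)}|\le C\Lambda^{j-1}b_i',\qquad|y_i^{(j)}(0)|\le\zeta_i\le\zeta.$$

*Define $\tau(t)$ by $\sum_iE(a_i(t))=1$, where $a_i=y_i+b_i\circ\tau$. Put $\pi_i=E(a_i(0))+e^{-\kappa}$ and $\Gamma=1+\Lambda\zeta$. Then there are $\alpha_i\in[0,2\Gamma]$ with $\sum_i\pi_i\alpha_i=2\sum_i\pi_i\zeta_i$ such that, at $t=0$ and for $1\le j\le p$,*

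$$|\tau^{(j)}|\le C\zeta\Gamma^{j-1},\qquad|(E'\circ a_i)^{(j)}|\le C\pi_i\alpha_i\Gamma^{j-1}.$$

*Proof.* As a function of $\tau$, the sum increases from $0$ to $\infty$. Where it equals one, its derivative is at least $\sum_iE(a_i)b_i'\ge1$. So $\tau$ is well-defined and smooth. At $t=0$, the assumption on $\kappa$ gives

$$\sum_iE'(a_i)b_i'\ge\tfrac12\sum_i\pi_ib_i'.\tag{5.2}$$

Let $\theta=\sum_i\pi_i\zeta_i/\sum_i\pi_ib_i'$, so that $\theta\le\zeta$. The numbers $\alpha_i=\zeta_i+\theta b_i'$ have the stated bound and weighted sum.

We prove by induction on $j$ that

$$|\tau^{(j)}|\le C\theta\Gamma^{j-1},\qquad|a_i^{(j)}|\le C\alpha_i\Gamma^{j-1}.$$

In Faà di Bruno's formula for $(b_i\circ\tau)^{(j)}$, a term containing $b_i^{(l)}$ with $l\ge2$ is bounded by

$$C\Lambda^{l-1}b_i'\,\theta^l\,\Gamma^{j-l}\le Cb_i'\theta\Gamma^{j-1}.$$

Hence $|a_i^{(j)}-b_i'\tau^{(j)}|\le C\alpha_i\Gamma^{j-1}$.

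In the formula for $(E\circ a_i)^{(j)}$, a term containing $E^{(l)}$ with $l\ge2$ is bounded, using (5.1), by

$$C\pi_i\alpha_i^l\,\Gamma^{j-l}\le C\pi_i\alpha_i\Gamma^{j-1}.$$

Differentiating the defining equation $j$ times therefore gives

$$|\tau^{(j)}|\sum_iE'(a_i)b_i'\le C\Gamma^{j-1}\sum_i\pi_i\alpha_i.$$

With (5.2), this closes the induction. The same formula applied to $E'\circ a_i$ gives the last bound. □

*Proof of Theorem 5.1(i).* For a large integer $\ell$, set

$$\kappa=\lceil3\log\ell\rceil,\qquad\Lambda=8\kappa\ell,\qquad m=\lceil\Lambda^{(p-1)/p}\rceil,\qquad N=\ell m.$$

Then $\kappa\ge11$, $m\le\Lambda$ and $\ell\Lambda e^{-\kappa}\le1$.

For $y\in\mathbb R^m$, define $\mu(y)$ by $\sum_jE(y_j-\mu)=1$. This function is smooth, and it is convex because its epigraph is $\{\sum_jE(y_j-\mu)\le1\}$. Moreover,

$$\max_jy_j-2\le\mu(y)\le\max_jy_j+\log m.\tag{5.3}$$

Write $x\in\mathbb R^N$ as $(x^1,\dots,x^\ell)$ with $x^i\in\mathbb R^m$. Define the offsets $o_j=2\kappa(4m-j)$ for $1\le j\le m$, and put

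$$\mu_i(x)=\mu(o-x^i),\qquad b_i(\tau)=\tau-7\kappa\log(1+e^{\,i-\ell\tau}),$$

$$\Xi(x,\tau)=\sum_{i=1}^\ell E\big(\mu_i(x)/m+b_i(\tau)\big).$$

Let $\tau(x)$ solve $\Xi(x,\tau)=1$, and let $a_i=\mu_i(x)/m+b_i(\tau(x))$. Each $g_i=-\nabla_{x^i}\mu_i$ is a probability vector. Define

$$q(x)=m\nabla_x\Xi(x,\tau(x))=-\big(E'(a_i)g_i\big)_{i=1}^{\ell},\qquad H(x)=\chi(2-\tau(x))\,\frac{q(x)}{\|q(x)\|}.$$

Since $\|q\|_1=\sum_iE'(a_i)\ge1$, we have $\|q\|\ge N^{-1/2}$, so $H$ is smooth. The proof has four parts.

**(1) $H$ is pseudo-monotone.** The function $\Xi$ is convex in $x$, and is strictly increasing in $\tau$ wherever it is positive. Suppose that $H(x)^\top(x'-x)\ge0$. We may assume $H(x')\ne0$, so that $\tau(x')<2$.

We claim that $\tau(x')\le\tau(x)$. This is clear if $\tau(x)\ge2$. Otherwise $q(x)^\top(x'-x)\ge0$, so convexity gives $\Xi(x',\tau(x))\ge1$, and the claim follows.

Therefore $\Xi(x,\tau(x'))\le1=\Xi(x',\tau(x'))$. Convexity now gives $q(x')^\top(x'-x)\ge0$, as required.

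**(2) $H$ is a chain, and $\|H(x)\|=1$ when $x_N=0$.** Suppose that $x^i_m=0$. By (5.3), $\mu_i/m\ge6\kappa-2$. Since $a_i\le2$, we get $b_i(\tau(x))\le4-6\kappa$. On the other hand, $b_i(\tau)\ge-5\kappa$ whenever $\ell\tau\ge i$. Hence $\ell\tau(x)<i$. In particular, $\tau(x)<1$ and $\|H(x)\|=1$.

Now suppose that $x^i_j$ and all later coordinates vanish. For $i'>i$, (5.3) gives $\mu_{i'}/m\le8\kappa+1$. Also, $\ell\tau(x)<i$ gives $b_{i'}\le b_i-7\kappa/2$ at $\tau(x)$. Thus

$$a_{i'}\le a_i+2\kappa+3-7\kappa/2\le5-3\kappa/2<-\kappa.$$

Within block $i$, every $j'>j$ satisfies

$$o_{j'}-\mu_i\le o_j-\mu_i-2\kappa\le2-2\kappa<-\kappa.$$

These strict inequalities persist near $x$. The corresponding terms therefore vanish from the equations for $\mu_i$ and $\tau$, and from $q$. This is the chain property.

**(3) $\|D^jH\|\le C$ for $1\le j\le p$.** By polarization, it suffices to bound derivatives along a line $x+tv$ with $\|v\|=1$.

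First apply Lemma 5.2 inside block $i$, with $\Lambda$ and $\zeta$ replaced by $1$, each $b$ equal to the identity, and implicit function $-\mu_i$. Let

$$w=\big(E'(o_l-x^i_l-\mu_i)\big)_{l=1}^m,\qquad\text{so that}\quad g_i=w/\|w\|_1.$$

The lemma gives $|w_l^{(j)}|\le C(w_l+e^{-\kappa})$. Since $\|w\|_1\ge1$ and $me^{-\kappa}\le1$, it follows that $\|w^{(j)}\|\le C\|w\|$ and $\|w^{(j)}\|_1\le C\|w\|_1$. Leibniz's rule gives

$$\|g_i^{(j)}\|\le C\|g_i\|,\qquad|\mu_i^{(j)}|\le C\|g_i\|\,\|v^i\|\qquad(1\le j\le p).\tag{5.4}$$

Next apply Lemma 5.2 across the blocks, with

$$y_i=\mu_i/m,\qquad\zeta_i=C\|g_i\|\|v^i\|/m,\qquad\zeta=C/m.$$

The hypotheses on $b_i$ hold because each derivative of the logistic function is bounded by a constant times that function. Here $\Gamma\le C\Lambda^{1/p}$, so $\Gamma^{p-1}\le Cm$. It follows that $|\tau^{(j)}|\le C$.

Since $\pi_i\le E'(a_i)+e^{-\kappa}$, the Cauchy–Schwarz inequality gives

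$$\sum_i|(E'\circ a_i)^{(j)}|\le C\sum_i\pi_i\|g_i\|\|v^i\|\le C\big(\|q\|+\sqrt\ell\,e^{-\kappa}\big)\le C\|q\|.$$

Together with (5.4) and $\|g_i\|\le1$, this yields $\|q^{(j)}\|\le C\|q\|$ for $j\le p$. The derivatives of $q/\|q\|$ up to order $p$, and hence those of $H$, are bounded by a constant.

**(4) The count.** Let every coordinate of $\bar x$ equal $10\kappa m$. Then $\mu_i(\bar x)/m+b_i(2)\le3-2\kappa<-\kappa$, so $\Xi(\bar x,2)=0$. Hence $\tau(\bar x)>2$ and $H(\bar x)=0$.

Lemma 5.1 therefore applies with $\iota=0$, $\lambda=1$ and $\varrho=10\kappa m\sqrt N$. The resulting map $F$ is pseudo-monotone by part (1). Since $m\le C(\kappa N)^{(p-1)/(2p-1)}$,

$$\varrho\le C(\kappa^2N)^{(4p-3)/(4p-2)}.$$

After fewer than $N$ queries, the residual is thus at least

$$c\,(N\log^2N)^{-p(4p-3)/(4p-2)}.$$

The values of $N$ for consecutive $\ell$ have bounded ratio. Choosing the largest $\ell$ for which this residual exceeds $\epsilon$ proves (i). □

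## 6. Conclusions

For solvable pseudo-monotone equations with a Lipschitz second derivative, hyperplane projection with an anchored Newton search needs $\tilde O(\epsilon^{-2/3})$ values and Jacobians. When $F$ is non-flat, this method and its variants of order $p\ge3$ attain the optimal monotone exponents. Without non-flatness, no deterministic local method attains them.

The exact exponent without non-flatness remains open. It lies between $10/27$ and $2/3$ when $D^2F$ is Lipschitz, and between $3/5$ and $1$ when only $DF$ is Lipschitz. We have not studied randomized methods or numerical performance.
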